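# On Late Stopping in Gradient Descent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent for least squares in a reproducing kernel Hilbert space when the step sizes have a fixed shape and one freely tuned multiplier. With $m$ examples and regularity $r$, constant steps need about $T=m^{1/(2r+1)}$ iterations to attain the optimal rate. We show that the decreasing steps $T/k^\theta$, $1<\theta<2$, need only about $T^{1/\theta}$. Their worst-case error first grows exponentially, falls to the optimal order at a sharp time, and stays there forever. We determine the iteration count for every exponent $\theta\ge0$. We then treat all bounded shapes: a budget of $N(T)$ iterations suffices for some such shape if and only if $\int^\infty ds/(\sqrt s\,N(s))<\infty$. The necessity rests on a summed form of Markov's inequality for partial products.

*AMS classification:* 62G08, 68T05, 41A17, 65J20.

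*Key words and phrases:* Gradient descent, Step size schedule, Acceleration, Regularization, Markov inequality, Logarithmic integral.

## 1. Introduction

Yao, Rosasco, and Caponnetto (2007) analyzed kernel gradient descent with step sizes proportional to $k^{-\theta}$, $0\le\theta<1$. All members of their family have the same error bound, and the constant step reaches it first. They concluded that the decay adds no regularization, and suggested studying whether step sizes can regularize in other settings.

That comparison fixes the first step at the reciprocal of the kernel bound. In practice one chooses the shape of a schedule and then tunes a multiplier. *Which shape is fastest when the multiplier is free?*

The ranking changes. If $\theta>1$, the steps are summable, so the iteration converges and the multiplier becomes the regularization parameter. A large multiplier makes the first steps unstable, and the later steps must undo their effect. They do so quickly when $\theta<2$, barely when $\theta=2$, and not at all when $\theta>2$. For $1<\theta<2$ the method is optimal at every regularity, is polynomially faster than constant steps, and uses no momentum. It only has to be stopped late enough.

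The same question can be asked of every bounded shape, including those with warm-up, cycles, or restarts. Let $T$ be the number of iterations needed by constant steps. Chebyshev-type methods need about $\sqrt T$. We prove that a single decreasing shape can achieve $\sqrt T\log^{1+\varepsilon}T$, and that no bounded shape achieves $\sqrt T\log T$. An integral test gives the exact boundary.

Section 2 states the results and Section 3 relates them to earlier work. Section 4 estimates the residue polynomials of power-law steps, and Section 5 connects residue polynomials with the risk. Section 6 derives the iteration counts. Section 7 lists open problems.

## 2. Main Results

### 2.1. *Definitions and Notations*

Let $X$ be a closed subset of a Euclidean space and $K$ a Mercer kernel on $X$, normalized by $K(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathscr H_K$, with norm $\|\cdot\|_K$, and $K_x=K(x,\cdot)$. The sample $\mathbf z=(x_i,y_i)_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times[-M,M]$. We write $f_\rho$ for the regression function, $\|\cdot\|_\rho$ for the norm of $\mathscr L^2_{\rho_X}$, and $L_Kf=\int f(x)K_x\,d\rho_X$.

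Fix $r,R,M>0$. A *problem* is a triple $(X,K,\rho)$ as above such that $f_\rho=L_K^rw$ for some $\|w\|_\rho\le R$. For $r\ge\frac12$ we identify $f_\rho$ with its representative of least norm in $\mathscr H_K$. Throughout,

$$T=T_m=m^{1/(2r+1)}.$$

The optimal kernel-independent rate for the squared error is $T^{-2r}=T/m$. The letters $C,c$ denote positive constants that never depend on $m$ or on the problem. We put $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$.

### 2.2. *Gradient Descent with a Free Multiplier*

For positive steps $\gamma_1,\gamma_2,\dots$, the sample iteration is

$$f^{\mathbf z}_k=f^{\mathbf z}_{k-1}-\frac{\gamma_k}{m}\sum_{i=1}^m\bigl(f^{\mathbf z}_{k-1}(x_i)-y_i\bigr)K_{x_i},\qquad f_0^{\mathbf z}=0.$$

Its *worst-case risk* $\mathcal R_m(\gamma_1,\dots,\gamma_t)$ is the supremum of $\mathbb E\|f_t^{\mathbf z}-f_\rho\|_\rho^2$ over all problems.

A *shape* is a positive sequence $a=(a_k)_{k\ge1}$ that does not depend on $m$. Given a tolerance $A>0$, its *iteration count* is

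$$t_a(m)=\min\{t\ge1:\ \mathcal R_m(\eta a_1,\dots,\eta a_t)\le AT^{-2r}\text{ for some }\eta>0\},$$

with $\min\emptyset=\infty$. For $a_k=k^{-\theta}$ we write $t_\theta(m)$.

Power-law steps are governed by the functions

$$\psi_\theta(s)=\log|1-s^{-\theta}|,\qquad \Phi_\theta(v)=\int_0^v\psi_\theta(s)\,ds.$$

For $1<\theta<2$, the function $\Phi_\theta$ has a unique positive zero $c_\theta$, and $c_\theta>1$. It is positive before $c_\theta$ and strictly decreasing after it (Section 4.1).

### 2.3. *Late Stopping and Iteration Counts*

**Main Theorem.** *Let $r>0$, $1<\theta<2$ and $0<\varepsilon<\frac12$. Take $\gamma_k=T/k^\theta$ and put $t^*=c_\theta T^{1/\theta}$.*

(1) *The iterates converge in $\mathscr H_K$ to a limit $f_\infty^{\mathbf z}$. For every problem,*

$$\mathbb E\sup_{(1+\varepsilon)t^*\le t\le\infty}\|f_t^{\mathbf z}-f_\rho\|_\rho^2\le Cm^{-2r/(2r+1)}.$$

*If $r\ge\frac12$, the same holds for $\|\cdot\|_K^2$ with the bound $Cm^{-(2r-1)/(2r+1)}$.*

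(2) *For large $m$ and all $\varepsilon t^*\le t\le(1-\varepsilon)t^*$,*

$$\mathcal R_m(\gamma_1,\dots,\gamma_t)\ge e^{ct^*}.$$

The proof closes this section.

**Remark 2.1.** All statements concern exact arithmetic. Because of (2), rounding errors matter if the steps are taken in decreasing order. However, $f_t^{\mathbf z}$ does not depend on the order of its $t$ steps. Proposition 4.2 gives an order in which any perturbation is amplified by at most $e^{O(\log^2t)}$.

The next theorem ranks all power laws.

**Theorem 2.2** (Power Laws). *Fix $\theta\ge0$, and let $A$ be sufficiently large. As $m\to\infty$, the order of $t_\theta(m)$ is as follows.*

| Exponent | $t_\theta(m)$ |
|---|---|
| $0\le\theta<1$ | $T$ |
| $\theta=1$ | $T/\log T$ |
| $1<\theta<2$ | $T^{1/\theta}$ |
| $\theta=2$ and $r<\frac12$ | $T/\log T$ |
| $\theta=2$ and $r=\frac12$ | $T$ |
| $\theta=2$ and $r>\frac12$, or $\theta>2$ | $\infty$ |

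*Moreover, for every $r$ and $A$, $\min_{\theta\ge0}t_\theta(m)\ge c\sqrt T\log T$ for large $m$. If $r\le\frac12$ and $A$ is large, this order is attained by $\theta=2-1/\log T$.*

For general shapes there is an exact criterion.

**Theorem 2.3** (Bounded Shapes). *Let $N:[1,\infty)\to[1,\infty)$ be nondecreasing, and consider*

$$\int_1^\infty\frac{ds}{\sqrt s\,N(s)}.\tag{1}$$

(1) *If the integral converges, there is a nonincreasing summable shape $a$, depending only on $N$, with the following property. For every $r>0$ and all large $m$, the steps $\gamma_k=Ta_k$ satisfy the bounds in part* (1) *of the Main Theorem, with the supremum taken over $\lfloor N(T)\rfloor\le t\le\infty$. In particular, $t_a(m)\le N(T)$ when $A$ and $m$ are large.*

(2) *If the integral diverges, then for every bounded shape $a$ and all $r,R,M,A>0$, we have $t_a(m)>N(T)$ for infinitely many $m$.*

**Remark 2.4.** Thus every budget that a bounded shape can meet is also met by a nonincreasing one. The budget $C\sqrt T\log T$ is met by none, although for $r\le\frac12$ it can be met by tuning the exponent as well as the multiplier. Section 3.2 shows that boundedness cannot be dropped.

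The proofs use three further results. To a list of steps $\gamma_1,\dots,\gamma_t$ attach its *residue polynomial* $p$, its *total time* $\tau$, and its *bias* $\beta$:

$$p(x)=p_t(x)=\prod_{k=1}^t(1-\gamma_kx),\qquad \tau=\sum_{k=1}^t\gamma_k,\qquad \beta=\sup_{0\le x\le1}x^r|p(x)|.$$

**Theorem 2.5** (Risk and Residue).

(1) *Consider a countable family of lists, each satisfying*

$$\tau\le BT,\qquad \beta\le BT^{-r}.\tag{2}$$

*Then $\mathbb E\sup\|f^{\mathbf z}-f_\rho\|_\rho^2\le CT^{-2r}$, where the supremum runs over the outputs of these lists and $C=C(B,r,R,M)$. If $r\ge\frac12$, also $\mathbb E\sup\|f^{\mathbf z}-f_\rho\|_K^2\le CT^{1-2r}$.*

(2) *Every list satisfies*

$$\mathcal R_m\ge\min(R,M)^2\beta^2,\qquad \mathcal R_m\ge\frac{M^2}{100m}\bigl\lfloor\min(2\tau,m/8)\bigr\rfloor.$$

For $\gamma_k=\eta k^{-\theta}$ with $\theta>0$, we have $p_t(x)=Q_t(u)$, where

$$u=(\eta x)^{1/\theta},\qquad Q_t(u)=\prod_{k=1}^t\bigl(1-(u/k)^\theta\bigr).$$

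**Theorem 2.6** (Power-Law Residues). *For $1\le\theta\le2$ and $1\le u\le t$,*

$$|\operatorname{sinc}u|\,e^{u\Phi_\theta((t+1)/u)}\le|Q_t(u)|\le2(eu)^{2-\theta}|\operatorname{sinc}u|\,e^{u\Phi_\theta(t/u)}\le2e^{u\Phi_\theta(t/u)}.$$

**Theorem 2.7** (Summed Markov Inequality). *Let $0<a_k\le1$ and $P_n(u)=\prod_{k\le n}(1-a_ku^2)$. Let $V_n$ be the largest number such that $|P_n|\le1$ on $[0,V_n]$. Put*

$$H_n=V_n^2\sum_{k\le n}a_k,\qquad H_n^*=\max_{k\le n}H_k.$$

*Then*

$$\sum_{n=1}^\infty\frac{\sqrt{H_n^*}}{n(n+1)}\le\frac{225}{\sqrt{a_1}}.$$

**Remark 2.8.** Markov's inequality in the variable $u^2$ gives $H_n\le2n^2$, which is sharp for each single $n$. That bound would allow the series to diverge. The theorem says that partial products of one bounded sequence cannot be nearly extremal at many scales.

**Proof of the Main Theorem.** (1) We have $\tau\le\zeta(\theta)T$ for all $t$. By (5) below,

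$$\|f_k^{\mathbf z}-f_{k-1}^{\mathbf z}\|_K\le\gamma_kM\sup_{[0,1]}|p_{k-1}|\le\gamma_kMe^{\zeta(\theta)T},$$

so the iterates converge.

Let $t\ge(1+\varepsilon)t^*$ and $b=-\Phi_\theta((1+\varepsilon)c_\theta)>0$. Theorem 2.6 gives $|Q_t(u)|\le2e^{-bu}$ for $1\le u\le T^{1/\theta}$. Also $0\le Q_t\le1$ on $[0,1]$. Hence

$$(Tx)^r|p_t(x)|=u^{\theta r}|Q_t(u)|\le C,$$

and Theorem 2.5(1) applies. The limit inherits the bounds.

(2) Let $u$ be the largest half-integer not exceeding $T^{1/\theta}$. Fix $v$ with $\max(1,(1-\varepsilon)c_\theta)<v<c_\theta$, and put $t_0=\lfloor\varepsilon u/3\rfloor$ and $t_1=\lceil vu\rceil$. For large $m$, the times in question lie in $[t_0,t_1]$.

Each factor of $Q_{t_0}(u)$ has modulus at least $2$. Since $\Phi_\theta(v)>0$, Theorem 2.6 gives $|Q_{t_1}(u)|\ge e^{cu}$. By Lemma 4.1, $|Q_t(u)|\ge e^{cu}$ throughout $[t_0,t_1]$. The corresponding point $x=u^\theta/T$ lies in $[\frac12,1]$, so Theorem 2.5(2) completes the proof. ∎

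## 3. Discussions on Related Work

### 3.1. *Late Stopping versus Early Stopping*

The rates of Yao, Rosasco, and Caponnetto (2007) were improved to optimal ones by Bauer, Pereverzev, and Rosasco (2007), Lin and Rosasco (2017), Blanchard and Mücke (2018), and Lin, Rudi, Rosasco, and Cevher (2020), among others. Theorem 2.5(1) is a variant of their spectral filter bounds, and its proof follows their method. We include it because we need exactly the hypothesis (2), uniformly over a family. For gradient descent, those analyses use individually stable steps and at least order $T$ iterations.

Sonthalia, Lok, and Rebrova (2024) study early stopping under general schedules. They express the residue of $\eta/k^\theta$ through Gamma functions when $\theta$ is an integer. The accelerated range $1<\theta<2$ contains no integer, and we know of no earlier observation that power-law decay accelerates.

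### 3.2. *Perspectives on Acceleration*

Acceleration by step sizes alone goes back to the Chebyshev steps of Young (1953). Velikanov and Yarotsky (2022) give accelerated predefined schedules under power-law spectral conditions. Pagliana and Rosasco (2019) obtain optimal learning rates with momentum in order $\sqrt T$ iterations. Our schedules are not faster than these methods. Our results determine how closely a bounded shape with one parameter can approach them.

An unbounded shape does reach $\sqrt T$, by a standard concatenation. With $x=\sin^2\varphi$ and $s=\lceil r\rceil$, let

$$q_j(x)=\left(\frac{\sin2^j\varphi}{2^j\sin\varphi}\right)^{2s}.$$

This is the residue of $s(2^j-1)$ positive steps with sum $s(4^j-1)/3$, and $|q_j(x)|\le\min(1,(4^jx)^{-s})$. Running the blocks $j=1,2,\dots$ until $4^j\ge T$ gives (2).

For general smooth convex functions, Altschuler and Parrilo (2023) introduced the silver schedules. Recent lower bounds include those of Tsai, Fatkhullin, Zhang, and He (2026) and of Jeong and Hong (2026). These bounds concern a larger class of objectives and do not hold for least squares. Tsai et al. also use quadratics to bound the number of long steps at a single time, but that bound is compatible with Chebyshev speed. The obstruction in Theorem 2.7 appears only when different times are compared.

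Reordering steps to control rounding errors is an idea of Lebedev and Finogenov (1971); see also Agarwal, Goel, and Zhang (2021). Proposition 4.2 adapts it to power laws.

### 3.3. *Perspectives on Entire Functions*

The products $\prod_k(1-z/k^\theta)$ are the classical Lindelöf functions. Their growth constant $\pi\cot(\pi/\theta)$ on the positive axis is well known (Levin, 1996). Theorem 2.6 supplies the estimates for partial products that we need, uniformly as $\theta\to2$.

The product of sinc functions in the proof of Theorem 2.3(1) is the construction of Ingham (1934). Theorem 2.7 is in the spirit of the theorem that a bounded entire function of exponential type has a convergent logarithmic integral (Koosis, 1988). In our setting there need not be a limiting entire function, and the zeros may arrive in any order. We therefore work directly with the polynomials.

## 4. Some Estimates for Residue Polynomials

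### 4.1. *Elementary Properties*

**Lemma 4.1.** *Suppose the steps are nonincreasing and $x\ge0$. Then*

$$|p_t(x)|\ge\min(|p_{t_0}(x)|,|p_{t_1}(x)|)\qquad\text{for }t_0\le t\le t_1.$$

*If $t\ge1$ and $|p_t(x)|\le1$, then $\gamma_tx\le2$, and $|p_{t'}(x)|\le|p_t(x)|$ for all $t'\ge t$.*

**Proof.** The factors $|1-\gamma_kx|$ exceed $1$ as long as $\gamma_kx>2$, and are at most $1$ afterwards. ∎

The function $\psi_\theta$ is positive on $(0,2^{-1/\theta})$ and negative afterwards. For $\theta>1$, integration by parts and Euler's principal value integral give

$$\Phi_\theta(\infty)=\theta\;\mathrm{p.v.}\!\int_0^\infty\frac{ds}{1-s^\theta}=\pi\cot\frac\pi\theta.$$

Also $\Phi_\theta(1)>\Phi_1(1)=0$. These facts prove the assertions about $c_\theta$ in Section 2.2.

Now let $\theta=2-\omega$ with $0\le\omega\le\frac12$. Then $\Phi_\theta(\infty)=-\pi\tan(\pi\omega/(2\theta))$ lies in $[-4\omega,-2\omega]$. Moreover, $-\psi_\theta(s)\ge s^{-2}$ for $s>1$, and $-\psi_\theta(s)\le2s^{-\theta}$ for $s\ge2$. Therefore

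$$\Phi_\theta(v)\ge-4\omega+1/v\qquad(v\ge1),\tag{3}$$

$$\Phi_\theta(v)\le-2\omega+4v^{\omega-1}\qquad(v\ge2).\tag{4}$$

### 4.2. *Comparison with the Sine Product*

**Proof of Theorem 2.6.** If $u$ is an integer, then $Q_t(u)=\operatorname{sinc}u=0$. Assume it is not, and let $\chi=\psi_\theta-\psi_2$.

With $y=s^{-2}$, the number $e^{\chi(s)}=(1-y^{\theta/2})/(1-y)$ is the slope of a chord of a concave function. It is nonincreasing in $y$ and equals $1$ at $y=0$. Hence $\chi$ is nonpositive and nondecreasing.

Euler's product for the sine gives

$$\log\left|\frac{Q_t(u)}{\operatorname{sinc}u}\right|=\sum_{k\le t}\chi(k/u)-\sum_{k>t}\psi_2(k/u).$$

By the sign and monotonicity of $\chi$,

$$\int_0^{t+1}\chi(s/u)\,ds\le\sum_{k\le t}\chi(k/u)\le\int_1^t\chi(s/u)\,ds.$$

Since $-\psi_2$ decreases on $(1,\infty)$ and $\Phi_2(\infty)=0$,

$$u\Phi_2\bigl((t+1)/u\bigr)\le-\sum_{k>t}\psi_2(k/u)\le u\Phi_2(t/u).$$

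Adding the left-hand inequalities proves the lower bound.

For $0<s<1$,

$$e^{-\chi(s)}=s^{\theta-2}\frac{1-s^2}{1-s^\theta}\le2s^{\theta-2}.$$

Thus $-\int_0^1\chi(s/u)\,ds\le\log2+(2-\theta)\log(eu)$. Together with the right-hand inequalities, this proves the first upper bound. The second follows from $|\operatorname{sinc}u|\le1/(\pi u)$. ∎

### 4.3. *A Stable Order*

**Proposition 4.2.** *Let $1<\theta<2$ and $t=2^J\ge c_\theta\eta^{1/\theta}$, with $J\ge1$. Place the step $\eta k^{-\theta}$ at the position obtained by reversing the $J$ binary digits of $k-1$. Then every product of consecutive factors $|1-\gamma x|$ is at most $(et^6)^{2J}$ on $[0,1]$.*

**Proof.** A run of consecutive positions splits into at most $2J$ dyadic blocks. The indices $k$ in one block form a residue class modulo some divisor $D$ of $t$. It suffices to bound the product over a block by $et^6$. We may assume $1<u\le t/c_\theta$, since all factors are at most $1$ when $u\le1$.

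Let $w(s)$ be $\psi_\theta(s/u)$ truncated to $[-2\log t,2\log t]$. Then $\psi_\theta(k/u)\le w(k)$ for $k\ge1$, and $w$ has total variation at most $6\log t$. For $0<s\le t$ we have $\psi_\theta(s/u)\ge\log(|s-u|/t)$, so

$$\int_0^tw\le u\Phi_\theta(t/u)+\int_{\mathbb R}\log_+\frac1{t|s-u|}\,ds\le\frac2t\le1.$$

The block has one index in each interval $(jD,(j+1)D]$ contained in $(0,t]$. Hence the sum of $w(k)$ over the block is at most $D^{-1}\int_0^tw+6\log t\le1+6\log t$. ∎

## 5. Bounds for the Risk

Let $L$ be the restriction of $L_K$ to $\mathscr H_K$, and put

$$\hat L=\frac1m\sum_iK_{x_i}\otimes K_{x_i},\qquad \hat y=\frac1m\sum_iy_iK_{x_i}.$$

Both $L$ and $\hat L$ are positive with trace at most $1$, and $\|\hat y\|_K\le M$. For $f\in\mathscr H_K$ we have $\|f\|_\rho=\|L^{1/2}f\|_K$. Induction gives

$$f_t^{\mathbf z}=g(\hat L)\hat y,\qquad g(x)=\frac{1-p_t(x)}{x}.\tag{5}$$

We write $\lambda=1/T$, $L_\lambda=L+\lambda I$ and $\hat L_\lambda=\hat L+\lambda I$.

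### 5.1. *Concentration of the Empirical Operator*

We use the following Bernstein inequality. It is Theorem 7.7.1 of Tropp (2015), applied with both signs and extended to operators by finite-dimensional compression.

**Lemma 5.1.** *Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq V$, where $V\neq0$ is of trace class. Then, for $s\ge\|V\|^{1/2}+b/3$,*

$$\mathbf{Prob}\Bigl\{\Bigl\|\sum_iZ_i\Bigr\|>s\Bigr\}\le\frac{8\operatorname{tr}V}{\|V\|}\exp\left(-\frac{s^2/2}{\|V\|+bs/3}\right).$$

Take $Z_i=L_\lambda^{-1/2}(K_{x_i}\otimes K_{x_i}-L)L_\lambda^{-1/2}$. Then $\|Z_i\|\le T$ and $\mathbb EZ_i^2\preceq TL_\lambda^{-1}L$. Choose $V=mT(L_\lambda^{-1}L+\Pi)$, where $\Pi$ is an orthogonal projection of rank one. Then $mT\le\|V\|\le2mT$ and $\operatorname{tr}V/\|V\|\le2T$. With $s=m/2$, the lemma shows that the event

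$$\Omega=\{\tfrac12L_\lambda\preceq\hat L_\lambda\preceq\tfrac32L_\lambda\}$$

satisfies, for large $m$,

$$\mathbf{Prob}(\Omega^c)\le16Te^{-T^{2r}/18}.\tag{6}$$

By independence, we also have $\mathbb E\|L-\hat L\|_{HS}^2\le1/m$.

### 5.2. *An Upper Bound*

**Proof of Theorem 2.5(1).** For $x\le\lambda$ use $|1-p(x)|\le e^{\tau x}-1$, and for $x\ge\lambda$ use the bound on $\beta$. This gives

$$(x+\lambda)^r|p(x)|\le C\lambda^r,\qquad (x+\lambda)|g(x)|\le C\qquad(0\le x\le1).\tag{7}$$

Let $h\in\mathscr H_K$ be the part of the eigenfunction expansion of $f_\rho$ that belongs to eigenvalues at least $\lambda$. The source condition yields

$$\|h-f_\rho\|_\rho\le R\lambda^r,\qquad h=L_\lambda^{r-1/2}w_0\quad\text{with }\|w_0\|_K\le\sqrt2R.$$

For $r\ge\frac12$, it also yields $\|h-f_\rho\|_K\le R\lambda^{r-1/2}$. Both assertions will therefore follow from

$$\mathbb E\sup\|L_\lambda^{1/2}(f^{\mathbf z}-h)\|_K^2\le C\lambda^{2r}.\tag{8}$$

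By (5) and (7), the norm in (8) is always at most $CT$. This settles bounded $m$ and, by (6), the contribution of $\Omega^c$.

Write $f^{\mathbf z}-h=g(\hat L)\xi-p(\hat L)h$, where $\xi=\frac1m\sum_i(y_i-h(x_i))K_{x_i}$. On $\Omega$, (7) gives

$$\|L_\lambda^{1/2}(f^{\mathbf z}-h)\|_K\le C\|L_\lambda^{-1/2}\xi\|_K+C\|\hat L_\lambda^{1/2}p(\hat L)L_\lambda^{r-1/2}\|.\tag{9}$$

For the first term, note that $\mathbb E\xi=L_K(f_\rho-h)$, that $\|L_\lambda^{-1/2}K_x\|_K^2\le T$, and that $\mathbb E(y-h(x))^2\le M^2$. Hence

$$\mathbb E\|L_\lambda^{-1/2}\xi\|_K^2\le R^2\lambda^{2r}+M^2T/m=(R^2+M^2)\lambda^{2r}.$$

For the second term, suppose first that $r\le\frac12$. Operator monotonicity of $x^{1-2r}$ gives $\|\hat L_\lambda^{1/2-r}L_\lambda^{r-1/2}\|\le\sqrt{3/2}$ on $\Omega$. By (7), the term is at most $C\lambda^r$.

Suppose next that $r>\frac12$. The function $(x+\lambda)^{r-1/2}$ has Lipschitz constant at most $C/\lambda$ on $[0,1]$. Comparing matrix entries between eigenbases of $L$ and $\hat L$ shows that

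$$\|L_\lambda^{r-1/2}-\hat L_\lambda^{r-1/2}\|_{HS}\le C\lambda^{-1}\|L-\hat L\|_{HS}.$$

Moreover, (7) implies $(x+\lambda)^{1/2}|p(x)|\le C\lambda^{1/2}$. So the second term of (9) is at most $C\lambda^r+C\lambda^{-1/2}\|L-\hat L\|_{HS}$. Its mean square is at most $C(\lambda^{2r}+T/m)\le C\lambda^{2r}$.

None of these majorants depends on the list, so (8) follows. ∎

### 5.3. *Lower Bounds*

**Proof of Theorem 2.5(2).** Let $X$ be one point, $K=\mu\in(0,1]$, and $y=\min(R,M)\mu^r$ almost surely. The error is exactly $|p(\mu)|y$. Taking the supremum over $\mu$ gives the first bound.

For the second, assume that $d=\lfloor\min(2\tau,m/8)\rfloor\ge1$. Let $\rho_X$ be uniform on $\{1,\dots,d\}$, and let $K(i,j)=\mu\delta_{ij}$ with $\mu=d/(2\tau)$. Let $y=\pm M$ with equal probabilities, independently of $x$, so that $f_\rho=0$.

If the point $i$ is sampled $n_i\ge1$ times with mean label $\bar y_i$, then

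$$f^{\mathbf z}(i)=\bigl(1-p(\mu n_i/m)\bigr)\bar y_i.$$

Put $\nu=m/d\ge8$. By Chebyshev's inequality, $|n_i-\nu|\le\nu/2$ with probability at least $\frac12$. In that case $\tau\mu n_i/m\in[\frac14,\frac34]$, so $1-p(\mu n_i/m)\ge1-e^{-1/4}>\frac15$. Also $\mathbb E[\bar y_i^2\mid n_i]\ge M^2/(2\nu)$. Therefore $\mathbb Ef^{\mathbf z}(i)^2\ge M^2/(100\nu)$ for every $i$. ∎

**Corollary 5.2.** *There is $B=B(A,r,R,M)\ge1$ such that, for large $m$, every list with $\mathcal R_m\le AT^{-2r}$ satisfies*

$$\beta\le BT^{-r},\qquad |p|\le\tfrac12\ \text{ on }[B/T,1],\qquad \frac T{2B}\le\tau\le BT.\tag{10}$$

**Proof.** The upper bounds on $\beta$ and $\tau$ follow from Theorem 2.5(2), since $T=o(m)$. The bound on $p$ follows from that on $\beta$ after enlarging $B$. Finally, $p(x)\ge1-\tau x$ whenever $\tau x\le1$. Taking $x=B/T$ gives the lower bound on $\tau$. ∎

## 6. Iteration Counts

### 6.1. *Power Laws*

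**Proof of Theorem 2.2.** *Upper bounds.* It suffices to verify (2). The range $1<\theta<2$ is covered by the Main Theorem. For $\theta=0$, take $\eta=1$ and $t=\lceil T\rceil$.

(a) Let $0<\theta<1$. Define $\delta$ by $\delta^{1-\theta}=(1-\theta)/4$, and take $t=\lceil T\rceil$ and $\eta=(\delta t)^\theta$. Then $\tau\le CT$ and $u\le\delta t$. Use $\log|1-y|\le-y$ for $0\le y\le1$ and $\log|1-y|\le y$ for $y>1$. This gives

$$\log|Q_t(u)|\le-u^\theta t^{1-\theta}+\frac{2u}{1-\theta}\le-\tfrac12u^\theta t^{1-\theta}=-\tfrac12\delta^\theta tx,$$

which implies (2).

(b) Let $\theta=1$. Take $\eta=T/\log T$ and $t=\lceil2\eta\rceil$, so that $\tau\asymp T$ and $Tx=u\log T$. For $u\le1$ we have $0\le p(x)\le e^{-\tau x}$. For $1\le u\le\eta$, use Theorem 2.6 and the bound $\Phi_1(v)\le-\log v$ for $v\ge1$. They give

$$|Q_t(u)|\le2(u/t)^u\le4u2^{-u}/t.$$

In both ranges $(Tx)^r|p(x)|\le C$.

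(c) Let $\theta=2$ and $r\le\frac12$, and take $\eta=T$. If $t\ge2\sqrt T$, Euler's product gives

$$u^{2r}|Q_t(u)|\le u^{2r-1}e^{2u^2/t}\qquad(1\le u\le\sqrt T).$$

The logarithm of the right side is convex in $\log u$, so it suffices to check the two endpoints. Both values are bounded for $t=\lceil T\rceil$. If $r<\frac12$, they are also bounded for $t=\lceil4T/((1-2r)\log T)\rceil$.

(d) Let $\theta=2-\omega$ with $\omega=1/\log T$, and take $\eta=T$. For large $m$, (4) gives $c_\theta\le4/\omega$. Take $t=\lceil4T^{1/\theta}/\omega\rceil\le C\sqrt T\log T$. Theorem 2.6 gives

$$|Q_t(u)|\le\frac{2(eu)^\omega}{\pi u}\le\frac Cu\qquad(1\le u\le T^{1/\theta}).$$

Since $\tau\le\zeta(3/2)T$, condition (2) holds when $r\le\frac12$.

*Lower bounds.* Suppose that $\theta,\eta,t$ meet the tolerance, so that (10) holds. Lemma 4.1 at $x=1$ gives $\eta\le2t^\theta$. Hence

$$\frac T{2B}\le2\sum_{k\le t}(t/k)^\theta.$$

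This proves the lower bounds for each fixed $\theta<2$. It also gives $t\ge cT^{2/3}$ uniformly for $\theta\le\frac32$.

From now on $\theta\ge\frac32$. Then $\eta\le\tau\le3\eta$, so $\eta\asymp T$ uniformly in $\theta$. Put $U=\eta^{1/\theta}$. Let $u$ be the largest half-integer not exceeding $U$ if $U\ge\frac32$, and let $u=U$ otherwise.

If $\theta\le3$, then for large $m$ the number $u$ is a half-integer, $u^\theta/\eta\ge\frac12$, and $u\le2t$. By (10) and Lemma 4.1,

$$|Q_{2t}(u)|\le|Q_t(u)|\le CT^{-r}.\tag{11}$$

(e) Let $\theta=2-\omega$ with $0<\omega\le\frac12$. Theorem 2.6, (3) and (11) give

$$\frac{u^2}{2t+1}\le4\omega u+\log(\pi u).$$

Thus $t\ge c\min(u/\omega,\,u^2/\log u)$. Since

$$u\ge cT^{1/2+\omega/4}\ge c\sqrt T\bigl(1+\tfrac14\omega\log T\bigr),$$

we obtain $t\ge c\sqrt T\log T$, uniformly in $\omega$.

(f) Let $2\le\theta\le3$. For $y\ge0$ we have $|1-y^\theta|\ge|1-y^2|$. Apply Theorem 2.6 and (3) with exponent $2$. Together with (11), they give

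$$e^{u^2/(2t+1)}\le CuT^{-r}.$$

For $\theta=2$ we have $u^2\asymp T$, and the three assertions about this exponent follow. In general $u\ge cT^{1/3}$, so $t\ge cT^{2/3}/\log T$ uniformly.

(g) Let $\theta\ge\theta_0>2$. Since $u\ge U^{1/3}$, we have $u^\theta\ge\eta^{1/3}\to\infty$. Hence $u^\theta/\eta\in[B/T,1]$ for large $m$, and (10) and Lemma 4.1 give $|Q_\infty(u)|\le\frac12$.

On the other hand, $y^\theta-1\ge(\theta_0/2)(y^2-1)$ for $y\ge1$. Using this for the factors $2\le k\le u$, and the comparison in (f) for $k>u$, we get

$$|Q_\infty(u)|\ge(u^\theta-1)\Bigl(\frac{\theta_0}2\Bigr)^{\lfloor u\rfloor-1}\frac{|\operatorname{sinc}u|}{u^2-1}.$$

The last quotient is at least $cu^{-3}$, both at half-integers $u\ge\frac32$ and on $(1,\frac32]$. So the right side is at least $c(\theta_0)(u^\theta-1)\to\infty$, a contradiction. Thus $t_\theta(m)=\infty$ for large $m$, uniformly in $\theta\ge\theta_0$.

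With $\theta_0=3$, the uniform bounds above cover all $\theta\ge0$. This proves the lower bound on $\min_\theta t_\theta(m)$. ∎

### 6.2. *The Summed Markov Inequality*

In the setting of Theorem 2.7, define

$$J_n(W)=-\int_0^W\log|P_n(u)|\,\frac{du}{u^2}.$$

This is nondecreasing in $W$ on $(0,V_n]$. The next lemma shows that it also increases with $n$, wherever the new zero lies.

**Lemma 6.1.**

(1) *For every $W>0$, $\ J_n(W)-J_{n-1}(W)\ge W\min(a_n,W^{-2})$.*

(2) *For $0<W\le V_n$, $\ J_n(W)\le\pi W\sum_{k\le n}\min(a_k,W^{-2})$.*

**Proof.** (1) Direct integration shows that the difference equals $\phi(W\sqrt{a_n})/W$, where

$$\phi(v)=(1+v)\log(1+v)+(1-v)\log|1-v|.$$

The derivative $\phi'(v)=\log\frac{1+v}{|1-v|}$ is positive, and it is at least $2v$ on $(0,1)$. Hence $\phi(v)\ge\min(v^2,1)$.

(2) Substitute $u=W/\sqrt{1+s^2}$, and use the identity $\int_0^\infty\log|1+b/s^2|\,ds=\pi\sqrt{b_+}$ for real $b$. For $\alpha>0$ we obtain

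$$-\int_0^W\frac{\log|1-\alpha u^2|}{u^2\sqrt{1-u^2/W^2}}\,du=\frac1W\int_0^\infty\log\frac{s^2+1}{|s^2+1-\alpha W^2|}\,ds=\frac\pi W\Bigl(1-\sqrt{(1-\alpha W^2)_+}\Bigr).$$

This is at most $\pi W\min(\alpha,W^{-2})$. Sum over $\alpha=a_1,\dots,a_n$. Since $-\log|P_n|\ge0$ on $[0,W]$, removing the factor $(1-u^2/W^2)^{-1/2}$ can only decrease the resulting integral. ∎

The proof of the theorem groups the indices by the size of $J_n(V_n)$. Within one group, part (2) of the lemma says that enlarging $V_n$ requires many new zeros. Part (1) says that these zeros push $J_n(V_n)$ out of the group.

**Proof of Theorem 2.7.** Put $I_n=J_n(V_n)$. Since $a_k\le1$, we have $V_n\ge1$. Lemma 6.1 gives

$$a_1\le\sum_{k\le n}a_k\le J_n(1)\le I_n\le\frac{\pi n}{V_n}.\tag{12}$$

For $\ell\in\{a_1,2a_1,4a_1,\dots\}$, let

$$U_n^{\ell}=\max\{V_k:\ k\le n,\ \ell\le I_k<2\ell\},$$

with $\max\emptyset=0$. We claim that

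$$\sum_n\frac{U_n^\ell}{n(n+1)}\le\frac{4\pi^2+2\pi}{\ell}.\tag{13}$$

By (12), $\sqrt{H_n^*}\le\sum_\ell\sqrt{2\ell}\,U_n^\ell$. So (13) implies the theorem, because $\sqrt2(4\pi^2+2\pi)/(1-2^{-1/2})<225$.

Fix $\ell$. Let $n_1<\dots<n_q$ be the first $q$ indices at which $U_n^\ell$ increases. Put $v_i=V_{n_i}$ and $v_0=0$. Since $\sum_{n\ge k}1/(n(n+1))=1/k$, it suffices to bound

$$\sum_{i=1}^q\frac{v_i-v_{i-1}}{n_i}$$

by the right side of (13), for every $q$.

For $1\le i<q$, define

$$s_i=\sum_{n_i<k\le n_{i+1}}\min(a_k,v_i^{-2}).$$

Lemma 6.1(1) gives $I_{n_{i+1}}\ge J_{n_{i+1}}(v_i)\ge I_{n_i}+v_is_i$. All the numbers $I_{n_i}$ lie in $[\ell,2\ell)$, so

$$\sum_{i=1}^{q-1}v_is_i\le\ell.\tag{14}$$

Next we show that, for each $1\le i\le q$,

$$\frac1{n_i}\le\frac{4\pi^2}{\ell^2}\sum_{j=i}^{q-1}s_j+\frac{2\pi}{\ell v_q}.\tag{15}$$

Put $W=2\pi n_i/\ell$. By (12), $W>v_i$. If $W>v_q$, the last term of (15) alone exceeds $1/n_i$.

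Otherwise, let $h>i$ be the first index with $v_h\ge W$. Then $v_j<W$ for $j<h$. The two monotonicity properties of $J$ and Lemma 6.1(2) give

$$\ell\le J_{n_i}(v_i)\le J_{n_h}(v_i)\le J_{n_h}(W)\le\frac{\pi n_i}W+\pi W\sum_{j=i}^{h-1}s_j.$$

The first term on the right is $\ell/2$. So the last sum is at least $\ell/(2\pi W)=\ell^2/(4\pi^2n_i)$, which proves (15).

Multiply (15) by $v_i-v_{i-1}$ and sum over $i$. By (14),

$$\sum_{i=1}^q\frac{v_i-v_{i-1}}{n_i}\le\frac{4\pi^2}{\ell^2}\sum_{j=1}^{q-1}v_js_j+\frac{2\pi}\ell\le\frac{4\pi^2+2\pi}\ell.$$

This proves (13). ∎

### 6.3. *Bounded Shapes*

**Proof of Theorem 2.3.** (1) Put $N_i=\lfloor N(4^{i-1})\rfloor$ for $i\ge1$. Since $N$ is nondecreasing, convergence of (1) implies $\sum_i2^i/N_i<\infty$ and $N(s)/\sqrt s\to\infty$. Hence there are integers $d_i\ge2^{i/2}$, $i\ge0$, such that

$$D=\sum_id_i2^{-i}<\infty,\qquad d_i4^{-i}N_i\to\infty.$$

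For example, take $d_0=1$ and $d_i=\lceil2^{i/2}+w_i4^i/N_i\rceil$, with $w_i\to\infty$ sufficiently slowly.

Define the nonincreasing shape $a$ by

$$F(u)=\prod_{i\ge0}\bigl(\operatorname{sinc}(2^{-i}u)\bigr)^{d_i}=\prod_{k\ge1}(1-a_ku^2).$$

The function $F$ has at most $Du$ zeros in $(0,u]$, counted with multiplicity. Therefore $a_k\le D^2/k^2$, and the steps $Ta_k$ have $\tau\le CT$. Their residue is $P_t(u)=\prod_{k\le t}(1-a_ku^2)$, evaluated at $u=\sqrt{Tx}$.

Let $t\ge\lfloor N(T)\rfloor$ and $1<u\le\sqrt T$. Choose $i\ge1$ with $2^{i-1}<u\le2^i$. For large $m$ we have $t\ge2Du$, so

$$\prod_{k>t}(1-a_ku^2)\ge e^{-2D^2u^2/t}.$$

Since $|\operatorname{sinc}|\le1$ everywhere and $0\le\operatorname{sinc}v\le e^{-v^2}$ on $[0,1]$, it follows that

$$|P_t(u)|\le\exp\bigl(-d_i4^{-i}u^2+2D^2u^2/t\bigr).$$

We claim that $d_i4^{-i}t\ge4D^2$ for large $m$. For $i$ beyond a fixed index, this follows from $t\ge N_i$. For the finitely many other $i$, it follows from $N(T)\to\infty$. Consequently,

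$$|P_t(u)|\le e^{-d_i/8}\le e^{-\sqrt u/8}.$$

Also $0\le P_t\le1$ on $[0,1]$, because $a_1=1$. Thus (2) holds for every $r$, uniformly in $t$, and Theorem 2.5(1) applies. The limit $t=\infty$ is treated as in the Main Theorem.

(2) Rescale the shape so that $a_k\le1$, and suppose that $t_a(m)\le N(T)$ for all large $m$. Let $t=t_a(m)$, and let $\eta$ be a corresponding multiplier.

Condition (10) does not bound the residue by $1$ near the origin. To obtain such a bound we clip the longest steps. Put

$$b=a_1/B^2,\qquad \tilde a_k=\min(1,a_k/b).$$

The shape $\tilde a$ does not depend on $m$, and $a_k\le\tilde a_k\le1$. Consider the steps

$$\tilde\gamma_k=\eta b\,\tilde a_k=\min(\eta a_k,\eta b).$$

Since $\eta a_1\le\tau\le BT$, we have $\eta b\le T/B$.

If $x\le1/(\eta b)$, every factor $1-\tilde\gamma_kx$ lies in $[0,1]$. If $1/(\eta b)<x\le1$, then $x\ge B/T$ and $|1-\tilde\gamma_kx|\le|1-\eta a_kx|$. So by (10), the clipped residue is bounded by $1$ on all of $[0,1]$. For the shape $\tilde a$, the quantities of Theorem 2.7 therefore satisfy $V_t^2\ge\eta b$ and

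$$H_t\ge\eta b\sum_{k\le t}\tilde a_k\ge b\tau\ge c_0T,\qquad c_0=\frac b{2B}.$$

For every sufficiently large $s$, say $s\ge s_0$, there is an $m$ with $s\le T_m\le2s$. Then $H_n^*\ge c_0s$ for all $n\ge t_a(m)$, and $t_a(m)\le N(2s)$. Hence

$$\sum_n\frac{\sqrt{H_n^*/c_0}}{n(n+1)}=\int_0^\infty\sum_{n:\,H_n^*\ge c_0s}\frac1{n(n+1)}\,\frac{ds}{2\sqrt s}\ge\int_{s_0}^\infty\frac{ds}{2\sqrt s\,N(2s)}.$$

The left side is finite by Theorem 2.7. So the integral (1) converges, contrary to the hypothesis. ∎

## 7. Conclusion and Open Problems

With a free multiplier, polynomial decay both regularizes and accelerates gradient descent. For $1<\theta<2$, the optimal rate is reached after $(c_\theta+\varepsilon)m^{1/(\theta(2r+1))}$ iterations and is never lost. Among all bounded shapes, the attainable budgets are exactly those for which the integral (1) converges.

Three questions remain open. First, our multiplier depends on $r$; can it be selected from the data within a single run? Second, can the steps be ordered so that perturbations are amplified only polynomially? Third, Theorem 2.2 gives $\min_\theta t_\theta(m)\asymp\sqrt T\log T$ for $r\le\frac12$; what is the order of this minimum for $r>\frac12$?

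## References

N. AGARWAL, S. GOEL, C. ZHANG (2021): *Acceleration via fractal learning rate schedules*. arXiv:2103.01338.

J. M. ALTSCHULER, P. A. PARRILO (2023): *Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule*. arXiv:2309.07879.

F. BAUER, S. PEREVERZEV, L. ROSASCO (2007): *On regularization algorithms in learning theory*. J. Complexity, **23**:52–72.

G. BLANCHARD, N. MÜCKE (2018): *Optimal rates for regularization of statistical inverse learning problems*. Found. Comput. Math., **18**:971–1013.

A. E. INGHAM (1934): *A note on Fourier transforms*. J. London Math. Soc., **9**:29–32.

Y. JEONG, Y. HONG (2026): *Silver rate is sharp for gradient descent*. arXiv:2611.30100.

P. KOOSIS (1988): The Logarithmic Integral I. Cambridge: Cambridge University Press.

V. I. LEBEDEV, S. A. FINOGENOV (1971): *Ordering of the iterative parameters in the cyclical Chebyshev iterative method*. USSR Comput. Math. Math. Phys., **11**(2):155–170.

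B. YA. LEVIN (1996): Lectures on Entire Functions. Providence, RI: American Mathematical Society.

J. LIN, L. ROSASCO (2017): *Optimal rates for multi-pass stochastic gradient methods*. J. Mach. Learn. Res., **18**(97):1–47.

J. LIN, A. RUDI, L. ROSASCO, V. CEVHER (2020): *Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces*. Appl. Comput. Harmon. Anal., **48**:868–890.

N. PAGLIANA, L. ROSASCO (2019): *Implicit regularization of accelerated methods in Hilbert spaces*. arXiv:1905.13000.

R. SONTHALIA, J. LOK, E. REBROVA (2024): *On regularization via early stopping for least squares regression*. arXiv:2406.04425.

J. A. TROPP (2015): *An introduction to matrix concentration inequalities*. Found. Trends Mach. Learn., **8**:1–230.

C.-E. TSAI, I. FATKHULLIN, L. ZHANG, N. HE (2026): *Lower bounds for anytime acceleration of gradient descent*. arXiv:2607.02053.

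M. VELIKANOV, D. YAROTSKY (2022): *Tight convergence rate bounds for optimization under power law spectral conditions*. arXiv:2202.00992.

Y. YAO, L. ROSASCO, A. CAPONNETTO (2007): *On early stopping in gradient descent learning*. Constr. Approx., **26**:289–315.

D. YOUNG (1953): *On Richardson's method for solving linear systems with positive definite matrices*. J. Math. and Phys., **32**:243–255.
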